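\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bSig}{\bs{\Sigma}}
\newcommand{\hSig}{\widehat{\bs{\Sigma}}}
\newcommand{\bOm}{\bs{\Omega}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\av}{\operatorname{av}}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cV{\mathcal{V}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Identifiability in Gaussian Graphical Models\\ with Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

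\begin{document}
\maketitle

\begin{abstract}
An identifiability algorithm decides from samples whether a Gaussian graphical model (GGM) is sparse, when nothing is assumed about its graph. Soh and Tatikonda identify and learn $k$-degree bounded and strongly $k$-separable GGMs on $p$ nodes from $O(\gamma^{-2}k\log p)$ samples. Here $\gamma$ is the smallest magnitude of a nonzero conditional covariance of order at most $k$, divided by the largest eigenvalue of the covariance matrix. We show that under the same hypothesis $O(\gamma^{-2}\log p)$ samples suffice for every $k$, and that this is optimal. More generally, this many samples determine every vertex separator of size at most $k$ in an arbitrary graph. This also removes the factor $k+\ell$ from the sample complexity of finding generalized feedback vertex sets (FVSs) of size $\ell$. We give a fixed-parameter tractable test for strong separability, and we characterize the graph properties that can be identified.
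\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional independence relations of a Gaussian vector $\bs X=(X_1,\dots,X_p)$ by a graph $\cG$, whose edges are the nonzero off-diagonal entries of the precision matrix $\bOm=\bSig^{-1}$ \citep{Lau96}. When there are fewer samples than variables, the sample covariance matrix is singular, and graph learning relies on some form of sparsity.

The usual form is a bound $d$ on the degree. \citet{MVL20} learn such graphs from $O(d\kappa^{-2}\log p)$ samples, where $\kappa$ is the weakest partial correlation on an edge, and \citet{KKMM20} remove the factor $d$ for attractive models. A more general form is the existence of small vertex separators \citep{ATHW12}. If every two non-adjacent nodes can be separated by $k$ nodes, conditional independence tests recover the graph with sample complexity proportional to $k\log p$, even for unfaithful distributions \citep{ST14,ST19}. For polytrees and polyforests, where one conditioning variable is enough, optimal sample sizes are known under strong tree-faithfulness \citep{WGTAB24,GWA25}. All of these results assume that the graph is sparse.

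\citet{ST18} asked whether sparsity can itself be checked. Their algorithms decide whether an arbitrary GGM is $k$-degree bounded or strongly $k$-separable, and recover its graph if it is. Suppose that the nonzero conditional covariances of order at most $k$ have magnitude at least $\beta$, and put $\gamma=\beta/\lambda_{\max}(\bSig)$. They achieve error probability $\epsilon$ with
\[
O\big(\gamma^{-2}(k\log p+\log(1/\epsilon))\big)
\]
samples, and they test strong separability in time $O(p^{k+4})$. For generalized FVSs of size $\ell$, the same holds with $k+\ell$ in place of $k$. Related decision problems have been studied with an exact independence oracle \citep{KFP24}, with exact covariance queries \citep{DLZ24}, and from samples when the alternative is also sparse \citep{NLL19}. We know of no better sample bound for the problem of \citet{ST18}.

In this paper we remove the factor $k$. Under the same hypothesis, our main result (Theorem~\ref{thm:main}) finds all vertex separators of size at most $k$ from
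\[
O\big(\gamma^{-2}\log(p/\epsilon)\big)
\]
samples, with an absolute constant. The graph may be dense, the distribution may be unfaithful, and $\bSig$ may be arbitrarily close to singular. Nothing is assumed about conditioning sets with more than $k$ nodes. All three identifiability results of \citet{ST18} follow at this sample size, which is optimal up to a constant for identifying and recovering the graph. The general algorithm takes exponential time. For bounded degree and strong separability we obtain the same sample size in time $O(np^2+kp^4)+f(k,\gamma)n$, where $n$ is the number of samples.

The factor $k$ comes from a union bound over about $p^k$ candidate separators. We instead describe a false separator by the set of pairs that it fails to make independent. If this set is large, there is enough signal to pay for the union bound. If it is small, we detect it by one statistic that serves all false separators with that set. The bias of this statistic is small enough when $k=O(1/\gamma)$. For larger $k$, we prove that the hypothesis forces the model to split into small independent blocks.

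Section~\ref{sec:prelim} fixes notation and gives two sampling lemmas. Section~\ref{sec:comp} bounds the size of the blocks. Section~\ref{sec:main} presents the main algorithm and theorem. Section~\ref{sec:app} applies them to degree bounds, strong separability and generalized FVSs. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\bs X$ be a zero mean Gaussian vector indexed by $\cV=\{1,\dots,p\}$, $p\ge2$, with positive definite covariance matrix $\bSig$ and precision graph $\cG$. The \emph{covariance graph} $\cH$ joins $u\ne v$ when $\bSig_{uv}\neq0$. A matrix is block diagonal exactly when its inverse is, so $\cG$ and $\cH$ have the same connected components. We write $\cG_U$ and $\cH_U$ for induced subgraphs.

We regard linear combinations of the $X_u$ as a Euclidean space, with $\langle f,g\rangle=\operatorname{Cov}(f,g)$. For combinations computed from data, the coefficients are held fixed in this inner product. Let $\spn(U)$ be the span of the $X_u$, $u\in U$, and let $P_U$ be the orthogonal projection onto it. The conditional covariance is
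\[
\bSig(u,v\mid S)=\langle X_u-P_SX_u,\;X_v-P_SX_v\rangle,
\]
and $|S|$ is its \emph{order}. For fixed $S$ these numbers form the matrix $\bSig_{S^c\mid S}=(\bOm_{S^c})^{-1}\preceq\bSig_{S^c}$.

\begin{definition}
Let $k\ge1$ and $0<\gamma\le1/2$. A GGM has a $(k,\gamma)$-gap if $\bSig\preceq\bs I$ and every nonzero $\bSig(u,v\mid S)$ with $u\neq v$ and $|S|\le k$ has magnitude at least $\gamma$.
\end{definition}

This is the hypothesis of \citet{ST18}, after dividing $\bSig$ by $\lambda_{\max}(\bSig)$ or by an upper bound for it. (Their minimum defining $\beta$ is printed with $|S|=k$. Their algorithms threshold conditional covariances for all $|S|\le k$, and we read it accordingly.) The restriction $\gamma\le1/2$ is automatic unless $\bSig$ is diagonal. A gap does not imply faithfulness, since it allows any conditional covariance to vanish. From $\bSig^2\preceq\bSig$ we obtain
\begin{equation}\label{eq:bessel}
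\sum_{x\in\cV}\langle f,X_x\rangle^2\le\|f\|^2\qquad\text{for all }f\in\spn(\cV).
\end{equation}

\subsection{Sample Analysis}

Assume $\bSig\preceq\bs I$, fix $\epsilon\in(0,1)$, and let
\begin{equation}\label{eq:n}
q=4p/\epsilon,\qquad n\ge C_*\gamma^{-2}\log q,\qquad t=\frac{n}{800\log q},
\end{equation}
where $C_*$ is a sufficiently large absolute constant. There are at most $q^{j}$ node sets of size at most $j$.

We use two independent batches of $n$ samples. For $f\in\spn(\cV)$, let $\bar f\in\mathbb R^n$ list the values of $f$ in the first batch. Let $\Pi_U$ be the orthogonal projection of $\mathbb R^n$ onto the span of the $\bar X_u$, $u\in U$, and let $\Pi_U^\perp=\bs I-\Pi_U$. The sample conditional covariance is
\[
\hSig(u,v\mid S)=\frac{\bar X_u^T\,\Pi_S^\perp\,\bar X_v}{n-|S|}.
\]
For a nonempty set $D$ of pairs, $\av_D$ denotes the average over $(a,b)\in D$.

\begin{lemma}\label{lem:conc}
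Let $(\xi,\zeta)$ be a zero mean Gaussian vector with $\operatorname{Cov}(\xi)\preceq4\bs I$ and $\operatorname{Cov}(\zeta)\preceq4\bs I$. Let $\widehat\E$ denote the mean over $N\ge n/2$ independent copies, and let $|D|=m\le\gamma^{-2}$. Then
\[
\P\big(\av_D|\widehat\E\xi_a\zeta_b-\E\xi_a\zeta_b|\ge\gamma/4\big)\le q^{-6m}.
\]
The same bound holds for $\av_D|\hSig(a,b\mid S)-\bSig(a,b\mid S)|$ when $S$ is fixed and $|S|\le n/2$.
\end{lemma}

\textit{Proof.}
Let $\bs M$ have entries $\pm1$ on $D$ and $0$ elsewhere. Then $\xi^T\bs M\zeta=z^T\bs Az$, where $z$ is standard Gaussian and $\bs A$ is symmetric with $\|\bs A\|_F\le4\sqrt m$. We have $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$. Diagonalizing $\bs A$ therefore gives
\[
\log\E e^{\lambda(z^T\bs Az-\operatorname{tr}\bs A)}\le32\lambda^2m\qquad\text{for }\lambda=\gamma/256 .
\]
By Chernoff's bound, $(\widehat\E-\E)\xi^T\bs M\zeta\ge m\gamma/4$ has probability at most $e^{-Nm\gamma^2/2048}$. Summing over the $2^m$ matrices $\bs M$ proves the first claim.

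For the second, condition on the samples of $\bs X_S$ and choose an orthonormal basis of the range of $\Pi_S^\perp$. The numbers $\hSig(a,b\mid S)$ become the empirical second moments of $n-|S|$ independent zero mean Gaussian vectors with covariance $\bSig_{S^c\mid S}\preceq\bs I$.
\QEDA

\begin{lemma}\label{lem:iso}
Let $\cR$ be the event that $\frac n2\|f\|^2\le\|\bar f\|^2\le2n\|f\|^2$ for every linear combination $f$ of at most $2t$ variables. Then $\P(\cR)\ge1-q^{-4}$.
\end{lemma}

\textit{Proof.}
The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS01}. Apply this with $x=\sqrt n/5$ to an orthonormal basis of each $\spn(U)$ with $|U|\le2t\le n/400$. The total failure probability is at most $2e^{n/400-n/50}\le q^{-4}$.
\QEDA

\subsection{Separation and Conditional Independence}

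A \emph{cut} is a partition $\sigma=(A,S,B)$ of $\cV$ with $|S|\le k$. It is a \emph{separation} if no edge of $\cG$ joins $A$ to $B$. Its \emph{defect} is
\[
D_\sigma=\{(a,b)\in A\times B:\bSig(a,b\mid S)\ne0\}.
\]
Since $\bSig_{S^c\mid S}$ is the inverse of $\bOm_{S^c}$, a cut is a separation if and only if its defect is empty. This is the faithfulness criterion of \citet{ST14}.

\begin{definition}
The $k$-closure $\cG^{(k)}$ joins two nodes if no set of at most $k$ other nodes separates them in $\cG$. The graph $\cG$ is $k$-separable if $\cG^{(k)}=\cG$.
\end{definition}

\citet{KFP24} use the closure to learn Markov networks from an exact oracle. It contains $\cG$. For $|S|\le k$, none of its edges joins two components of $\cG_{S^c}$, so $\cG^{(k)}$ and $\cG$ have the same separations.

\section{Connected Components of GGMs with a Gap}\label{sec:comp}

In this section, we show that a gap of order well above $1/\gamma$ forces the components of $\cG$ to be small. We first find an order in which every new variable is informative about a given one.

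\begin{lemma}\label{lem:order}
Suppose $w\notin U$ and $\cH_{U\cup\{w\}}$ is connected. Then $U$ has an ordering $z_1,z_2,\dots$ such that $\bSig(w,z_i\mid\{z_1,\dots,z_{i-1}\})\ne0$ for every $i$.
\end{lemma}

\textit{Proof.}
We use induction on $|U|$, over all positive definite matrices. The precision graph $\cG'$ of $\bs X_{U\cup\{w\}}$ is connected. Among the nodes $z\in U$ with $\bSig_{wz}\ne0$, choose one that is farthest from $w$ in $\cG'$.

Suppose that deleting $z$ from $\cG'$ leaves a component $C$ not containing $w$. By the Markov property, $\bSig_{cy}=\bSig_{cz}\bSig_{zy}/\bSig_{zz}$ for $c\in C$ and $y\in(U\cup\{w\})\setminus C$. Since $\cH_{U\cup\{w\}}$ is connected, some $c\in C$ has $\bSig_{cz}\ne0$. Then $\bSig_{cw}\neq0$, and $c$ is farther from $w$ than $z$ is, a contradiction.

So the conditional distribution given $X_z$ has a connected precision graph, and hence a connected covariance graph. Put $z_1=z$ and apply the induction hypothesis to this distribution.
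\QEDA

\medskip
Under a $(k,\gamma)$-gap, each of the first $k+1$ variables in this ordering lowers the conditional variance of $X_w$ by at least $\gamma^2$. Indeed, the decrease is a squared conditional covariance divided by a conditional variance, and the latter is at most $1$.

\begin{theorem}\label{thm:comp}
Let $K$ be a connected component of a GGM with a $(k,\gamma)$-gap.
\begin{enumerate}
\item[(i)] If $k\ge\lfloor\gamma^{-2}\rfloor$, then $|K|\le\lfloor\gamma^{-2}\rfloor+1$.
\item[(ii)] If $k\ge8/\gamma$, then $|K|\le7\gamma^{-2}\log_2(1/\gamma)$.
\end{enumerate}
\end{theorem}

\textit{Proof.}
If (i) failed, we could apply Lemma~\ref{lem:order} with $|U|=\lfloor\gamma^{-2}\rfloor+1$ and lower the variance of $X_w$ by more than $1$.

For (ii), let $s=\lfloor\pi/\gamma\rfloor+1$, so that $2s\le8/\gamma\le k$. We may assume $|K|>s$. Adjacency in this proof refers to $\cH$, and $\partial U$ is the set of nodes outside $U$ with a neighbor in $U$. Choose a connected set $L\subset K$ of size $s$, and put $M=L\cup\partial L$. Let $C$ range over the components of $\cH_{K\setminus M}$. Then $\emptyset\neq\partial C\subseteq\partial L$, and the spaces $\spn(C)$ are orthogonal to each other and to $\spn(L)$.

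Fix $w\in\partial L$. Order $L$ as $z_1,\dots,z_s$ by Lemma~\ref{lem:order}, and define
\[
L_i=\{z_1,\dots,z_i\},\quad \rho_i=X_w-P_{L_i}X_w,\quad g_i=\|\rho_i\|^2,\quad \delta_i=g_{i-1}-g_i,\quad\Delta_i=\sum_{h=i}^s\delta_h .
\]
Thus $\delta_i=\|\rho_{i-1}-\rho_i\|^2\ge\gamma^2$ and $g_i=g_s+\Delta_{i+1}$.

\emph{Step 1: the set $M$ is small.} The differences $\rho_{i-1}-\rho_i$ form an orthogonal basis of $\spn(L)$, and no $X_x$ with $x\in M$ is orthogonal to this space. Hence each $x\in M\setminus\{w\}$ has a least index $i(x)\in\{0,\dots,s\}$ for which $e_x=\langle\rho_{i(x)},X_x\rangle$ is nonzero. The gap gives $|e_x|\ge\gamma$. Applying \eqref{eq:bessel} to $\rho_0$ and to $\rho_i-\rho_{i-1}$ gives
\begin{equation}\label{eq:ex}
\sum_{x:\,i(x)=0}e_x^2\le1,\qquad\sum_{x:\,i(x)=i}e_x^2\le\delta_i\quad(1\le i\le s).
\end{equation}
Therefore $|M|\le1+2\gamma^{-2}$.

\emph{Step 2: each $C$ is small.} Suppose $w\in\partial C$. Choose $Y\subseteq C$ of size $\min(|C|,s)$ such that $Y\cup\{w\}$ is connected. Order it as $y_1,y_2,\dots$ by Lemma~\ref{lem:order}. Define $Y_j$, $\delta'_j$ and $\Delta'_j$ from this ordering as $L_i$, $\delta_i$ and $\Delta_i$ were defined from that of $L$. By orthogonality, $\Delta_1'=\|P_YX_w\|^2<g_s$. Put
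\[
a_i=g_i-\Delta_1'>\Delta_{i+1}.
\]

Let $x\in M\setminus\partial C$ satisfy $\langle\rho_i,X_x\rangle\ne0$, and condition on $L_i\cup Y_{j-1}$. The variables $X_x$ and $X_{y_j}$ are then uncorrelated, and $X_w$ has variance $a_i+\Delta'_j$. The covariance of $X_w$ with $X_x$ is $\langle\rho_i,X_x\rangle$. Its covariance with $X_{y_j}$ is $\bSig(w,y_j\mid Y_{j-1})$, which is nonzero and has square at most $\delta_j'$. Conditioning on $X_w$ as well produces a nonzero conditional covariance of order $i+j\le k$. Hence
\begin{equation}\label{eq:fill}
\gamma\le\big|\bSig(x,y_j\mid L_i\cup Y_{j-1}\cup\{w\})\big|\le\frac{|\langle\rho_i,X_x\rangle|\sqrt{\delta_j'}}{a_i+\Delta'_j}.
\end{equation}
Taking $x=z_{i+1}$ and shifting the index gives
\[
\gamma\le\frac{\sqrt{\delta_i\delta_j'}}{\Delta_i+\Delta_j'}\qquad(1\le i\le s,\ 1\le j\le|Y|).
\]

Hilbert's inequality states that $\int_0^\infty\!\int_0^\infty\frac{\varphi(u)\varphi'(v)}{u+v}\,du\,dv\le\pi\|\varphi\|_2\|\varphi'\|_2$ for any two nonnegative functions $\varphi,\varphi'$ \citep[Theorem 316]{HLP52}. Let $\varphi$ equal $\delta_i^{-1/2}$ on each interval $(\Delta_{i+1},\Delta_i]$ and vanish elsewhere. Define $\varphi'$ in the same way from the $\delta_j'$. Then
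\[
\gamma s|Y|\le\sum_{i,j}\frac{\sqrt{\delta_i\delta_j'}}{\Delta_i+\Delta_j'}\le\pi\sqrt{s|Y|}.
\]
Since $s>\pi/\gamma$, we get $|Y|<s$, and so $Y=C$.

\emph{Step 3: the sets $C$ are small in total.} Keep $w\in\partial C$. For $x\in M\setminus\partial C$ and $i=i(x)$, square \eqref{eq:fill} and sum over $j$:
\begin{equation}\label{eq:one}
\gamma^2|C|\le e_x^2\int_0^{\Delta_1'}\frac{dv}{(a_i+v)^2}=\frac{e_x^2}{a_i}\cdot\frac{\Delta_1'}{g_i}\le\frac{e_x^2}{a_i}\cdot\frac{\|P_CX_w\|^2}{g_s}.
\end{equation}
For such $x$ we have $e_x=\langle\rho_i-P_CX_w,X_x\rangle$, and $\|\rho_i-P_CX_w\|^2=a_i$. By \eqref{eq:bessel}, the terms $e_x^2/a_i$ with a given $i$ sum to at most $1$. We combine this with \eqref{eq:ex} and the inequality $\min(1,v)\le\log_2(1+v)$:
\[
\sum_{x\in M\setminus\partial C}\frac{e_x^2}{a_{i(x)}}\le2+\sum_{i=1}^{s-1}\min\Big(1,\frac{\delta_i}{\Delta_{i+1}}\Big)\le2+\log_2\frac{\Delta_1}{\Delta_s}\le2+2\log_2\frac1\gamma .
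\]
Orthogonality also gives $\sum_C\|P_CX_w\|^2\le g_s$. Sum \eqref{eq:one} over $x$, then over the sets $C$ adjacent to $w$, and finally over $w\in\partial L$. The result is
\[
\gamma^2\sum_C|C|\,|\partial C|\,(|M|-|\partial C|)\le|\partial L|\,(2+2\log_2(1/\gamma)).
\]
Since $1\le|\partial C|\le|M|-1$, we have $|\partial C|(|M|-|\partial C|)\ge|M|-1\ge|\partial L|$. Hence
\[
|K|=|M|+\sum_C|C|\le1+\gamma^{-2}(4+2\log_2(1/\gamma)),
\]
which implies (ii).
\QEDA

\medskip
The threshold in (ii) has the right order.

\begin{example}
Let $X_u=(Z_u-Z_{u+1})/2$, where $Z_1,\dots,Z_{p+1}$ are independent standard Gaussians. Then $\bSig\preceq\bs I$. We have $\bSig(u,v\mid S)=-1/(4|u-v|)$ if $S$ contains all nodes between $u$ and $v$, and $\bSig(u,v\mid S)=0$ otherwise. For every $p$, this GGM is connected and has a $(k,\frac1{4k+4})$-gap.
\end{example}

\section{Learning the Separations of a GGM}\label{sec:main}

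In this section, we find all separations of a GGM with a gap. The difficult cuts are those with a small nonempty defect, and we group them by that defect.

\begin{definition}
A pattern is a nonempty set $D$ of ordered pairs of nodes whose set $I$ of first coordinates is disjoint from its set $J$ of second coordinates. We write $R=\cV\setminus(I\cup J)$. A cut $\sigma=(A,S,B)$ fits $D$ if $D_\sigma\subseteq D\subseteq A\times B$.
\end{definition}

A separation fits every pattern contained in $A\times B$, and any other cut fits its own defect. The next lemma shows how to approximate $\bSig(a,b\mid S)$ for a fitting cut without knowing $S$.

\begin{lemma}\label{lem:bias}
Let $(A,S,B)$ fit $D$, let $(a,b)\in D$, and let $T,T'\subseteq R$. Put $U=S\cup(T\cap B)\cup(T'\cap A)\subseteq R$. For all $r\in X_a+\spn(T)$ and $r'\in X_b+\spn(T')$,
\[
|\langle r,r'\rangle-\bSig(a,b\mid S)|\le3\,\|P_Ur\|\,\|P_Ur'\| .
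\]
In particular, $\bSig(a,b\mid R)=\bSig(a,b\mid S)$.
\end{lemma}

\textit{Proof.}
Let $\xi_x=X_x-P_SX_x$. For $x\in A$ and $y\in B$ we have $\langle\xi_x,\xi_y\rangle=0$ unless $x\in I$ and $y\in J$. Write $r=\sum_x\alpha_xX_x$ and $r'=\sum_y\alpha'_yX_y$, and put
\[
f=\sum_{x\in A}\alpha_x\xi_x,\qquad f'=\sum_{y\in B}\alpha_y'\xi_y,\qquad h=r-f,\qquad h'=r'-f'.
\]
As $T$ and $T'$ avoid $I\cup J$, we have $\langle f,f'\rangle=\bSig(a,b\mid S)$. The vector $h$ lies in $\spn(S\cup(T\cap B))$, and $f$ is orthogonal to this space. So $\|h\|^2=\langle r,h\rangle=\langle P_Ur,h\rangle$, which gives $\|h\|\le\|P_Ur\|$. In the same way, $h'\in\spn(U)$ and $\|h'\|\le\|P_Ur'\|$. The inequality follows from
\[
\langle r,r'\rangle-\langle f,f'\rangle=\langle h,P_Ur'\rangle+\langle P_Ur,h'\rangle-\langle h,h'\rangle .
\]
For the last claim, take $T=T'=R$, $r=X_a-P_RX_a$ and $r'=X_b-P_RX_b$.
\QEDA

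\medskip
When $R$ is large we cannot regress on all of it, and the regression coefficients need not be sparse. We therefore regress on a random subset. Exponential weights with a sparsity prior are a standard tool for prediction \citep{LB06,RT12}. Estimation from products of residuals is also well known \citep{RSZZ15,CCD18}. What we need from these tools is near-orthogonality to every small set of variables, even when no sparse predictor is accurate.

Fix a pattern $D$ and let $\theta=10^{-4}$. For $T\subseteq R$ define
\begin{equation}\label{eq:weights}
Q(T)=\av_D\|\Pi_T^\perp\bar X_a\|^2,\qquad W(T)=q^{-3|T|}e^{-\theta Q(T)},\qquad Z=\sum_{T\subseteq R}W(T).
\end{equation}
Draw $\widehat T=T$ with probability $W(T)/Z$. For $|T|\le n$, let $r_{a,T}$ be the almost surely unique element of $X_a+\spn(T)$ with $\bar r_{a,T}=\Pi_T^\perp\bar X_a$. The \emph{residuals of $D$} are $r_a=r_{a,\widehat T}$ for $a\in I$. If $|\widehat T|>t$, we set $r_a=X_a$ instead.

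\begin{proposition}\label{prop:res}
Let $|D|\le k\le\gamma^{-2}$. The probability that $\cR$ holds and one of the following fails is at most $4q^{-5k}$.
\begin{enumerate}
\item[(a)] $|\widehat T|\le t$, and the covariance matrix of $(r_a)_{a\in I}$ is at most $4\bs I$.
\item[(b)] $|\widehat T\cap B|\le9k$ for every cut $(A,S,B)$ that fits $D$.
\item[(c)] $\av_D\|P_Ur_a\|^2\le\eta$ for every $U\subseteq R$ with $|U|\le20k$, where $\eta=420k\log q/(\theta n)$.
\end{enumerate}
\end{proposition}

\textit{Proof.}
By \eqref{eq:n}, we have $21k\le t\le n/800$ and $(1+2q^{-2})^p\le2$.

\emph{Part (a).} On $\cR$ we have $\|\bar X_a\|^2\le2n$, so $Z\ge W(\emptyset)\ge e^{-2\theta n}$. Hence
\[
\P(\cR,\ |\widehat T|>t)\le e^{2\theta n}q^{-t}\sum_Tq^{-2|T|}\le2e^{-n/1000}\le q^{-5k}.
\]
If $\cR$ holds and $|\widehat T|\le t$, then for all real coefficients $\alpha_a$,
\[
\Big\|\sum_a\alpha_ar_a\Big\|^2\le\frac2n\Big\|\Pi^\perp_{\widehat T}\sum_a\alpha_a\bar X_a\Big\|^2\le4\Big\|\sum_a\alpha_aX_a\Big\|^2\le4\sum_a\alpha_a^2 .
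\]

The other two parts use the following observation. Let $\cF$ be a $\sigma$-field determined by the first batch, let $Z_0$ be $\cF$-measurable with $0<Z_0\le Z$, and let $\phi(T)\ge0$ depend on the first batch. Then, for a constant $\Lambda$,
\begin{equation}\label{eq:transfer}
\E\Big[\sum_TW(T)\phi(T)\,\Big|\,\cF\Big]\le\Lambda Z_0\quad\Longrightarrow\quad\E\phi(\widehat T)\le\Lambda .
\end{equation}
This holds because $\E\phi(\widehat T)=\E[Z^{-1}\sum_TW(T)\phi(T)]$ and $Z^{-1}\le Z_0^{-1}$.

\emph{Part (b).} Fix a set $S$ that is the middle set of some cut fitting $D$. Let $B'$ be the union of the sets $B\setminus J$ over all such cuts with this $S$, and let $A'=\cV\setminus(S\cup B'\cup J)$. Then $I\subseteq A'\subseteq A$ for each of these cuts. It follows that the variables $X_y-P_SX_y$, $y\in B'$, are jointly independent of $\bs X_{A'\cup S}$.

Let $\cF$ be generated by the $\bar X_x$, $x\in A'\cup S$, and put $Z_0=\sum_{T_1\subseteq A'\cap R}W(T_1\cup S)$. Let $\phi(T)=q^{|T\cap B'|}$ if $|T|\le t$ and $\max_{a\in I}\|\bar X_a\|^2\le2n$, and let $\phi(T)=0$ otherwise. These two conditions are $\cF$-measurable, and we assume them in the following computation.

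Write $T_1=T\cap A'$, $T_2=T\cap B'$ and $T_3=T\cap S$. Put $d=|T_2|$ and $N=n-|T_1\cup S|\ge n/2$. Given $\cF$, the vectors $\Pi^\perp_{T_1\cup S}\bar X_y$, $y\in T_2$, span a uniformly random $d$-dimensional subspace of the $N$-dimensional range of $\Pi^\perp_{T_1\cup S}$. This follows from the independence above and rotational invariance. So for each $a\in I$,
\[
\|\Pi^\perp_{T_1\cup S}\bar X_a\|^2-\|\Pi^\perp_{T\cup S}\bar X_a\|^2=\nu_a\|\Pi^\perp_{T_1\cup S}\bar X_a\|^2\le4N\nu_a,
\]
where, given $\cF$, $\nu_a$ has the $\operatorname{Beta}(\frac d2,\frac{N-d}2)$ distribution ($\nu_a=0$ if $d=0$). The product of $\nu_a$ with an independent $\chi_N^2$ variable is $\chi^2_d$. Jensen's inequality thus gives $\E[e^{4\theta N\nu_a}\mid\cF]\le(1-8\theta)^{-d/2}\le2^d$. Using $Q(T)\ge Q(T\cup S)$ and convexity over the average $\av_D$, we obtain
\[
\E[W(T)\phi(T)\mid\cF]\le q^{3k}\,(2q^{-2})^{|T_2|}\,q^{-3|T_3|}\,W(T_1\cup S).
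\]
Summing over $T$ shows that \eqref{eq:transfer} applies with $\Lambda=2q^{3k}$. By Markov's inequality,
\[
\P(\cR,\ |\widehat T|\le t,\ |\widehat T\cap B'|>9k)\le2q^{-6k}.
\]
For every fitting cut with middle set $S$ we have $\widehat T\cap B\subseteq B'$. The union over $S$ therefore costs at most $2q^{-5k}$.

\emph{Part (c).} Fix $U$, and let $\xi_x=X_x-P_UX_x$. Let $\cF$ be generated by the $\bar X_u$, $u\in U$, and by the vectors $\Pi_U^\perp\bar\xi_x=\Pi_U^\perp\bar X_x$, $x\notin U$. Then $W(T')$ is $\cF$-measurable for $T'\supseteq U$, and we put $Z_0=\sum_{U\subseteq T'\subseteq R}W(T')$.

For $|T|\le t$, write $r_{a,T\cup U}=f_{a,T}+h_{a,T}$ with $h_{a,T}=P_Ur_{a,T\cup U}$. Minimizing the residual sum of squares first over the component in $\spn(U)$ shows that $\bar h_{a,T}=-\Pi_U\bar f_{a,T}$. It also shows that $f_{a,T}$ minimizes $\|\Pi_U^\perp\bar f\|$ over $f\in\xi_a+\operatorname{span}\{\xi_x:x\in T\setminus U\}$. So the coefficients of $f_{a,T}$ are $\cF$-measurable. Given the $\bar X_u$, $u\in U$, the Gaussian families $(\Pi_U\bar\xi_x)_x$ and $(\Pi_U^\perp\bar\xi_x)_x$ are independent. Hence, given $\cF$,
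\begin{equation}\label{eq:chi}
\|\bar h_{a,T}\|^2\sim\|f_{a,T}\|^2\chi^2_{|U|}.
\end{equation}
Define
\[
\psi_1(T)=Q(T)-Q(T\cup U)=\av_D\|\bar r_{a,T}-\bar r_{a,T\cup U}\|^2,\qquad\psi_2(T)=\av_D\|\bar h_{a,T}\|^2 .
\]
Let $\phi(T)=e^{\theta\psi_1(T)+\theta\psi_2(T)}$ if $|T|\le t$ and $\max_a\|f_{a,T}\|^2\le4$, and let $\phi(T)=0$ otherwise. The second condition is $\cF$-measurable. On $\cR$ it follows from the first, because $\|f_{a,T}\|^2\le\|r_{a,T\cup U}\|^2\le\frac2n\|\bar X_a\|^2\le4$.

The product $W(T)e^{\theta\psi_1(T)}$ equals $q^{3|U\setminus T|}W(T\cup U)$, which is $\cF$-measurable. By \eqref{eq:chi} and convexity, $\E[e^{\theta\psi_2(T)}\mid\cF]\le2^{|U|}$ whenever the two conditions hold. So \eqref{eq:transfer} applies with
\[
\Lambda=2^{|U|}(1+q^3)^{|U|}\le q^{80k}.
\]
Thus $\phi(\widehat T)\le q^{105k}$ except with probability $q^{-25k}$. If this bound holds together with $\cR$ and $|\widehat T|\le t$, then
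\[
\av_D\|P_Ur_a\|^2\le2\av_D\|r_{a,\widehat T}-r_{a,\widehat T\cup U}\|^2+2\av_D\|h_{a,\widehat T}\|^2\le\frac4n\big(\psi_1(\widehat T)+\psi_2(\widehat T)\big)\le\eta .
\]
The union over at most $q^{20k}$ sets $U$ costs $q^{-5k}$. Adding the three parts completes the proof.
\QEDA

\medskip
Reversing the pairs of a pattern $D$ gives another pattern, whose residuals we denote by $r'_b$, $b\in J$. Algorithm~\ref{alg:main} evaluates the products $r_ar'_b$ on the second batch. We write $\widehat\E_2$ for the mean over that batch.

\begin{algorithm}[tb]
\caption{Learning the $k$-closure of a GGM}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} two batches of $n$ samples, and parameters $k,\gamma,\epsilon$.
\STATE Replace $k$ by $\min(k,\lfloor\gamma^{-2}\rfloor)$.
\STATE Let $\widehat\cH$ join $u\ne v$ when $|\hSig(u,v\mid\emptyset)|\ge\gamma/2$.
\FOR{each component $K$ of $\widehat\cH$, with $K$ in the role of $\cV$}
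\FOR{each pattern $D$ with $|D|<k$}
\STATE If $|K|\le n/2$, set $\tau(D)=\av_D|\hSig(a,b\mid R)|$. Otherwise set $\tau(D)=\av_D|\widehat\E_2\,r_ar'_b|$.
\ENDFOR
\STATE Accept a cut $(A,S,B)$ of $K$ if it passes both tests:
\STATE \quad(T1) $\av_D|\hSig(a,b\mid S)|<\gamma/2$ for every $D\subseteq A\times B$ with $|D|=k$;
\STATE \quad(T2) $\tau(D)<\gamma/2$ for every $D\subseteq A\times B$ with $0<|D|<k$.
\STATE Join $u,v\in K$ in $\widehat\cG$ unless some accepted cut puts them on opposite sides.
\ENDFOR
\STATE Output $\widehat\cG$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_*$ such that the following holds. Let $\bs X$ be any GGM on $p$ nodes with a $(k,\gamma)$-gap, and let $n\ge C_*\gamma^{-2}\log(4p/\epsilon)$. From $2n$ samples, Algorithm~\ref{alg:main} outputs $\widehat\cG=\cG^{(k)}$ with probability at least $1-\epsilon$.
\end{theorem}

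\textit{Proof.}
If $k>\lfloor\gamma^{-2}\rfloor$, then all degrees are at most $\lfloor\gamma^{-2}\rfloor$ by Theorem~\ref{thm:comp}(i). The closure equals $\cG$ both before and after $k$ is replaced. So we may assume $k\le\gamma^{-2}$.

By Lemmas~\ref{lem:conc} and~\ref{lem:iso}, we have $\widehat\cH=\cH$ and $\cR$ holds, except with probability $2q^{-4}$. It is enough to analyze the outer loop on each true component $K$. The marginal $\bs X_K$ has a $(k,\gamma)$-gap and precision graph $\cG_K$, and $\cG^{(k)}$ is the disjoint union of the closures of these graphs.

By Lemma~\ref{lem:conc}, except with probability $q^{3k}q^{-6k}\le q^{-3}$,
\begin{equation}\label{eq:large}
\av_D|\hSig(a,b\mid S)-\bSig(a,b\mid S)|<\gamma/4\quad\text{whenever }|S|\le k\text{ and }|D|=k .
\end{equation}
We claim that on $\cR$, except with probability $5q^{-3}$,
\begin{equation}\label{eq:small}
\Big|\tau(D)-\av_D|\bSig(a,b\mid S)|\Big|<\gamma/2\quad\text{whenever }|D|<k\text{ and }(A,S,B)\text{ fits }D .
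\end{equation}

There are at most $q^{2m}$ patterns of size at most $m$, and $\sum_{m\ge1}q^{2m}q^{-6m}\le q^{-3}$. If $|K|\le n/2$, the claim therefore follows from Lemma~\ref{lem:conc} and the last statement of Lemma~\ref{lem:bias}.

Suppose $|K|>n/2$. Then $p>n/2\ge1/\gamma$, so $7\gamma^{-2}\log_2(1/\gamma)\le7\gamma^{-2}\log_2p\le n/2<|K|$. By Theorem~\ref{thm:comp}(ii) we have $k<8/\gamma$. Consequently $3\eta\le\gamma/8$ when $C_*$ is large. On $\cR$, the conclusions of Proposition~\ref{prop:res} hold for all patterns of size less than $k$, except with probability $4q^{-3k}$. Condition on a first batch and on random draws for which they hold.

Let $(A,S,B)$ fit $D$. Then $(B,S,A)$ fits the reversed pattern. Apply Lemma~\ref{lem:bias} with the sets $T,T'$ drawn for these two patterns. By (b), its set $U$ has at most $19k$ nodes. By (c) and the Cauchy--Schwarz inequality,
\[
\av_D|\langle r_a,r'_b\rangle-\bSig(a,b\mid S)|\le3\eta\le\gamma/8 .
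\]
By (a), Lemma~\ref{lem:conc} applies to the second batch. Except with probability $q^{-3}$, it gives $\av_D|\widehat\E_2\,r_ar'_b-\langle r_a,r_b'\rangle|<\gamma/4$ for all these patterns. This proves \eqref{eq:small}.

Now assume \eqref{eq:large} and \eqref{eq:small}. A separation passes both tests, since its cross covariances vanish and it fits every pattern in $A\times B$. Let $\sigma$ be any other cut. On its nonempty defect we have $|\bSig(a,b\mid S)|\ge\gamma$. If $|D_\sigma|\ge k$, any $k$ pairs of $D_\sigma$ violate (T1). Otherwise $D=D_\sigma$ violates (T2). So the accepted cuts are exactly the separations, and the output is $\cG^{(k)}$. The total failure probability is at most $2q^{-4}+6pq^{-3}\le\epsilon$.
\QEDA

\section{Strongly $k$-separable GGMs and Generalized FVSs}\label{sec:app}

In this section, we return to the three properties studied by \citet{ST18}.

\begin{definition}
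A graph is $k$-degree bounded if all degrees are at most $k$. It is strongly $k$-separable if it is $k$-separable and, after deleting any one edge, the ends of that edge can be separated by at most $k-1$ other nodes. A set $F$ is a $k$-generalized FVS if $\cG_{\cV\setminus F}$ is strongly $k$-separable.
\end{definition}

By Menger's theorem, strong $k$-separability means that no two nodes are joined by $k+1$ internally disjoint paths. It therefore passes to subgraphs, and it holds for every $k$-degree bounded graph.

\begin{corollary}\label{cor:ident}
With $O(\gamma^{-2}\log(p/\epsilon))$ samples and error probability at most $\epsilon$, one can do each of the following. The implied constant does not depend on $k$ or $\ell$.
\begin{enumerate}
\item[(i)] Under a $(k,\gamma)$-gap, decide whether $\cG$ is $k$-degree bounded and whether it is strongly $k$-separable, and recover $\cG$ if either holds.
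\item[(ii)] Under a $(k+\ell,\gamma)$-gap, list all $k$-generalized FVSs $F$ with $|F|\le\ell$, and recover $\cG_{\cV\setminus F}$ for each of them.
\item[(iii)] Under a $(k,\gamma)$-gap, recover any $k$-separable graph $\cG$.
\end{enumerate}
\end{corollary}

\textit{Proof.}
We compute the closure by Theorem~\ref{thm:main}, which gives (iii) at once. For (i), we argue as \citet{KFP24} do for pairwise connectivity. If $\cG$ has either property, then $\cG^{(k)}=\cG$. If $\cG^{(k)}$ has the property, then so does its subgraph $\cG$. It therefore suffices to check the closure.

For (ii), compute $\cG^{(k+\ell)}$. If $F$ is a $k$-generalized FVS of $\cG$ with $|F|\le\ell$, then any two non-adjacent nodes outside $F$ are separated by $F$ and at most $k$ further nodes. So $\cG^{(k+\ell)}$ and $\cG$ agree on $\cV\setminus F$. Conversely, a $k$-generalized FVS of $\cG^{(k+\ell)}$ is one of $\cG$.
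\QEDA

\medskip
Algorithm~\ref{alg:main} enumerates cuts and subsets, so it takes exponential time. When $p$ is large compared with $k$ and $1/\gamma$, a local search gives (i) much faster. Let $N_j(u)$ be the set of nodes within distance $j$ of $u$ in $\cH$. In Algorithm~\ref{alg:fast}, each statement $\bSig(x,y\mid S)=0$ is decided by testing $|\hSig(x,y\mid S)|<\gamma/2$.

\begin{algorithm}[tb]
\caption{Identifying a strongly $k$-separable GGM by local search}\label{alg:fast}
\begin{algorithmic}
\STATE {\bfseries Input:} $n$ samples, and parameters $k,\gamma$.
\STATE Compute $\cH$. Let $\widehat\cG$ join all pairs at distance at most $k$ in $\cH$.
\FOR{$u\in\cV$ and $S\subseteq N_{2k}(u)\setminus\{u\}$ with $|S|\le k$}
\STATE Form the graph on $N_k(u)\setminus S$ that joins $x,y$ when $\bSig(x,y\mid S)\ne0$.
\STATE For each of its nodes $v$ outside the component of $u$, delete $(u,v)$ from $\widehat\cG$.
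\ENDFOR
\STATE Reject if $\widehat\cG$ is not strongly $k$-separable.
\FOR{each non-edge $(u,v)$ of $\widehat\cG$}
\STATE By a fixed maximum flow routine, find a separation $(A,S,B)$ of $\widehat\cG$ with $u\in A$, $v\in B$.
\STATE Reject if $\bSig(a,b\mid S)\ne0$ for some $a\in A$, $b\in B$.
\ENDFOR
\STATE Accept, and output $\widehat\cG$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Assume a $(k,\gamma)$-gap, $n$ as in \eqref{eq:n}, and $p\ge\gamma^{-4k^2}$. With probability at least $1-\epsilon$, Algorithm~\ref{alg:fast} uses $O(np^2+kp^4)$ operations, accepts if and only if $\cG$ is strongly $k$-separable, and outputs $\cG$ when it accepts.
\end{theorem}

\textit{Proof.}
Consider first the run in which every test is answered correctly. Since $\sum_{x\ne u}\bSig_{ux}^2\le\bSig_{uu}-\bSig_{uu}^2\le1/4$, we have $|N_1(u)|\le1+\gamma^{-2}/4\le\gamma^{-2}$. Each $u$ thus contributes at most $|N_{2k}(u)|^k\le\gamma^{-4k^2}\le p$ sets $S$, and the run uses at most $2p^2$ conditioning sets. Once the sample covariance matrix is formed, each set costs $O(kp^2)$ operations, as does each of the $O(p^2)$ flow computations. This run is determined by $\bSig$. By Lemma~\ref{lem:conc}, the actual run coincides with it except with probability $2p^4q^{-6}\le\epsilon$.

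Suppose $\cG$ is strongly $k$-separable. For an edge $(u,v)$, let $S$ be a set of at most $k-1$ nodes that separates its ends once the edge is deleted. Put $U=\cV\setminus(S\cup\{u,v\})$. No component of $\cG_U$ is adjacent to both $u$ and $v$. So the precision matrix of $(X_u,X_v)$ given $\bs X_S$ has off-diagonal entry
\[
\bOm_{uv}-\bOm_{uU}\bOm_U^{-1}\bOm_{Uv}=\bOm_{uv}\neq0 .
\]
Thus $\bSig(u,v\mid S)\ne0$, so $u$ and $v$ are connected in $\cH_{S\cup\{u,v\}}$, and $v\in N_k(u)$.

It follows that marginalizing to any superset of $N_k(u)$ leaves the entries in row $u$ of the precision matrix unchanged. Each deletion exhibits a separation of $u$ from $v$ in such a marginal. So no true edge is deleted.

Next let $v\in N_k(u)$ be a non-neighbor of $u$, and let $S_0$ separate them with $|S_0|\le k$. Let $S$ be the union of the components of $\cH_{S_0}$ that meet $N_{k+1}(u)$. Then $S\subseteq N_{2k}(u)$, and $\bs X_{S_0\setminus S}$ is independent of $\bs X_{N_k(u)\cup S}$. Conditioning on $S$ or on $S_0$ gives the same covariances on $N_k(u)\setminus S$, so $(u,v)$ is deleted. Hence $\widehat\cG=\cG$, and the algorithm accepts.

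Conversely, if the algorithm accepts, every non-edge of $\widehat\cG$ crosses a cut with empty defect. Then $\cG$ is a subgraph of $\widehat\cG$, and so it is strongly $k$-separable.
\QEDA

\medskip
A degree bound can be checked on the recovered graph. For $p<\gamma^{-4k^2}$, Algorithm~\ref{alg:main} uses at most $f(k,\gamma)n$ operations for some function $f$, where we count an exponential or a random draw as one operation. So Corollary~\ref{cor:ident}(i) holds for all $p$ with running time $O(np^2+kp^4)+f(k,\gamma)n$.

\section{Limits of Identifiability}\label{sec:lower}

In this section, we show that neither the sample size nor the conclusion of Theorem~\ref{thm:main} can be improved. We use precision matrices $\bOm=2(\bs I-\bs M)$, where $\bs M$ is symmetric and nonnegative, with zero diagonal and $\|\bs M\|_2\le1/2$. Then $\bSig\preceq\bs I$, and we have the walk-sum expansion \citep{MJW06}
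\begin{equation}\label{eq:walk}
\bSig_{S^c\mid S}=\frac12\sum_{i\ge0}(\bs M_{S^c})^i .
\end{equation}
Thus $\bSig(u,v\mid S)$ vanishes when $S$ separates $u$ from $v$. Otherwise it is at least half the product of the weights along any path from $u$ to $v$ that avoids $S$.

The first result hides one weak edge, a standard device \citep{WWR10,NLL19}. The point to check is that the gap is preserved.

\begin{theorem}\label{thm:lower}
Let $\epsilon\le1/4$. Suppose an algorithm uses $m$ samples and has error probability at most $\epsilon$ on GGMs with a $(k,\gamma)$-gap.
\begin{enumerate}
\item[(i)] If it recovers every $1$-degree bounded graph, and $\gamma\le1/32$, then $m\ge\frac1{17\gamma^2}\log\big(1+\frac{\lfloor p/2\rfloor}{4\epsilon}\big)$.
\item[(ii)] If it decides strong $k$-separability, and $\gamma\le1/(32k)$, then $m\ge\frac1{17\gamma^2}\log\big(1+\frac{\lfloor p/(k+2)\rfloor}{4\epsilon}\big)$.
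\end{enumerate}
\end{theorem}

\textit{Proof.}
Let $j=0$ in case (i) and $j=k$ in case (ii). Put $N=\lfloor p/(j+2)\rfloor$, which we may assume is positive. Take $N$ disjoint blocks, each consisting of two nodes $a,b$ and $j$ further nodes, and leave all other nodes isolated. In model $0$, join $a$ and $b$ to the $j$ further nodes of their block with weight $\sqrt{2\gamma}$. Model $i$, for $1\le i\le N$, also has the edge $(a,b)$ in block $i$, with weight $2\gamma$.

We have $\|\bs M\|_2\le2\sqrt{j\gamma}+2\gamma\le1/2$. After any nodes are deleted, two nodes that remain connected are joined by an edge or by a path of two edges of weight $\sqrt{2\gamma}$. By \eqref{eq:walk}, all the models have a $(k,\gamma)$-gap. In case (i), their graphs are distinct and $1$-degree bounded. In case (ii), model $0$ is a forest if $k=1$ and is $k$-degree bounded if $k\geq2$, while the other models have $k+1$ internally disjoint paths between two nodes. In both cases the algorithm yields an event $E$ with $\P_0(E)\le\epsilon$ and $\P_i(E)\ge1-\epsilon$ for all $i\ge1$.

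Let $L_i$ be the likelihood ratio of $m$ samples from model $i$ against model $0$. The matrix $\bOm_i^{-1}(\bOm_i-\bOm_0)$ has two nonzero eigenvalues $\mu_1,\mu_2$, each of magnitude at most $4\gamma$. A Gaussian integral gives
\[
\E_0L_i^2=\big((1-\mu_1^2)(1-\mu_2^2)\big)^{-m/2}\le(1-16\gamma^2)^{-m}\le e^{17\gamma^2m}.
\]
The $L_i$ depend on different blocks, so they are independent under model $0$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\Big(\frac1N\sum_i\P_i(E)-\P_0(E)\Big)^2\le\epsilon\,\operatorname{Var}_0\Big(\frac1N\sum_iL_i\Big)\le\frac\epsilon N\big(e^{17\gamma^2m}-1\big).
\]
Rearranging proves both claims.
\QEDA

\medskip
By (i), the sample sizes in Theorem~\ref{thm:main} and Corollary~\ref{cor:ident} have the optimal order for every $k$. By (ii), the same order is needed for the decision alone when $k\le1/(32\gamma)$ and $p\ge(k+2)^2$.

Call a property of graphs on $\cV$ \emph{identifiable at order $k$} if, for every $\gamma$, some test with finitely many samples decides it with error probability at most $1/4$ on all GGMs with a $(k,\gamma)$-gap. The next result is a statistical counterpart of the oracle lower bound of \citet{KFP24}.

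\begin{theorem}\label{thm:char}
A property is identifiable at order $k$ if and only if, for every graph $\cG$, it takes the same value on $\cG$ and $\cG^{(k)}$. In that case $O(\gamma^{-2}\log(p/\epsilon))$ samples decide it with error probability at most $\epsilon$.
\end{theorem}

\textit{Proof.}
Sufficiency and the sample bound follow from Theorem~\ref{thm:main}. For necessity, give weight $1/(2p)$ to the edges of $\cG$ and weight $\delta\in[0,1/(2p)]$ to the remaining edges of $\cG^{(k)}$. Deleting at most $k$ nodes leaves the same components in both graphs. By \eqref{eq:walk}, all these models have a $(k,(2p)^{-p})$-gap. Their graph is $\cG$ for $\delta=0$ and $\cG^{(k)}$ for $\delta>0$. For a fixed sample size, the law of the samples is continuous in $\delta$ in total variation. So no test distinguishes the two graphs with error probability at most $1/4$ for all $\delta$.
\QEDA

\begin{example}
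For $p\ge k+3$, the complete graph with one edge removed is not $k$-separable. Its closure is complete, and hence $k$-separable. So $k$-separability is not identifiable at order $k$, which confirms a difficulty that \citet{ST18} anticipated from this pair of graphs.
\end{example}

\section{Conclusion}\label{sec:concl}

We have shown that, under a $(k,\gamma)$-gap, all vertex separators of size at most $k$ can be found from $O(\gamma^{-2}\log(p/\epsilon))$ samples, and that this order is optimal. Degree bounds, strong separability and generalized FVSs can therefore be identified at a cost that depends on the sparsity level only through $\gamma$. The same holds for every property that is identifiable at order $k$. For degree bounds and strong separability, the exponent of $p$ in the running time is also independent of $k$. We do not know whether the optimal sample size can be attained in time polynomial in $p$, $k$ and $1/\gamma$ together.

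\end{document}
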